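\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ADVICE}{\mathsf{ADVICE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RAP}{\textsc{RAP}}
\newcommand{\RAB}{\textsc{RAB}}

\title{Online Bipartite Fractional Matching with $K$ Advisors:\\
The Optimal Consistency Is $1-1/e+\Theta(1/\log K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented algorithms for online matching usually receive one stream of advice. We study adversarial arrivals with $K$ advisors, each of whom suggests an allocation for every arrival, and we compare the algorithm with the best advisor in hindsight. Ignoring the advice gives the ratio $1-1/e$. We prove that the optimal ratio for fractional matching is $1-1/e+\Theta(1/\log K)$ for $K\ge 2$. Earlier techniques give an advantage of order $1/K$. Our algorithm is deterministic, and its loss against the offline optimum can be made an arbitrarily small constant fraction of its gain. It works for all concave diminishing-returns objectives with finite marginal values, including fractional AdWords and fractional Display Ads with free disposal. The hardness bound holds already for unweighted graphs drawn from a known list of $K$ instances. For integral vertex-weighted matching against an oblivious adversary, we obtain the ratio $1-1/e+\Omega(1/\log^2 K)$ by a randomized algorithm, with no bound on its running time. The constants in our algorithmic bounds are very small, and the results concern the order of growth.
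\end{abstract}

\section{Introduction}\label{sec:intro}

In online bipartite matching, the offline vertices of a graph are known from the start. The online vertices arrive one by one, and each must be matched on arrival or not at all. The optimal competitive ratio is
\[
\rho:=1-1/e .
\]
It is attained by \textsc{Ranking} for integral matching \cite{KVV90,AGKM11} and by \textsc{Balance} for fractional matching \cite{KP00,BJN07}. The same ratio holds for the fractional versions of AdWords \cite{MSVV07} and Display Ads \cite{FKMMP09}, and more generally for all concave objectives with diminishing returns \cite{Pat25}.

Learning-augmented algorithms try to do better with untrusted advice. In the model of Mahdian, Nazerzadeh, and Saberi \cite{MNS12}, each arrival comes with a suggested allocation. An algorithm is $c$-consistent if it always earns a $c$-fraction of the value of the advice, and $r$-robust if it always earns an $r$-fraction of the optimum. Choo, Jin, and Shin \cite{CJS25} gave fractional algorithms that improve on flipping a coin between the advice and \textsc{Balance} along the whole tradeoff curve. Lindermayr, Megow, and Paul \cite{LMP26} improved the vertex-weighted tradeoff to $c=1+r+\ln(1-r)$.

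These results assume that one advisor has already been chosen. A platform typically has many: several demand forecasts, several trained policies, or one policy with many parameter settings. It would like to compete with whichever turns out best. This is not a standard experts problem. Capacity spent on one advisor's plan is no longer available for another's, and the advisors may all have the same value until it is too late to switch.

Known results give little when the number $K$ of advisors is large. Passing a random advisor to an $r$-robust, $c$-consistent algorithm guarantees a fraction $c/K+(1-1/K)r$ of the best advisor's value. With the tradeoff of \cite{LMP26}, this is at most $\rho$ as soon as $K\ge3$. For unweighted graphs and integral advice, one can instead delete every edge that no advisor suggests. The online degrees are then at most $K$, and the fractional algorithm of \cite{BJN07} has ratio $1-(1-1/K)^K=\rho+\Theta(1/K)$. This is the best guarantee we could extract from earlier work, and the degree bound alone cannot give more \cite{ACR17}. We therefore ask: \emph{How many advisors can an online matching algorithm compete with before their advice stops being useful?}

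\subsection{Our contributions}

For fractional matching, the answer is exponentially larger than these bounds suggest. An advantage of $\varepsilon$ over $1-1/e$ can be kept against $2^{\Theta(1/\varepsilon)}$ advisors, and no more.

Our main algorithm is \textsc{ReweightAndPush} (\RAP). It works for online fractional allocation with a concave diminishing-returns (CDR) objective, defined in Section~\ref{sec:prelim}. As in \cite{CJS25}, the advice may be fractional, and a parameter $\lambda$ controls how much it is trusted.

\begin{theorem}\label{thm:frac}
There is an absolute constant $c_1>0$ with the following property. For $K\ge1$ and $\lambda\in(0,1]$, let $\varepsilon:=c_1\lambda/\ln(2K)$. Then \RAP{} is a deterministic $(\rho+\varepsilon)$-consistent and $(\rho-\lambda\varepsilon)$-robust algorithm for online fractional CDR allocation with $K$ advisors.
\end{theorem}

The algorithm needs neither the number of arrivals nor an estimate of the optimum. Besides matching and AdWords, it covers the fractional versions of Display Ads and generalized assignment with free disposal, which \cite{CJS25} list as directions for future work. For all these problems, even with $K=1$, the point $(\rho-\lambda\varepsilon,\rho+\varepsilon)$ lies above the coin-flip segment from $(\rho,\rho)$ to $(0,1)$.

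The same method applies to the original integral problem, through a variant of \textsc{Ranking} that we call \textsc{ReweightAndBoost} (\RAB).

\begin{theorem}\label{thm:int}
There is an absolute constant $c_2>0$ with the following property. For $K\ge1$ and $\lambda\in(0,1]$, let $\varepsilon:=c_2\lambda^2/\ln^2(2K)$. Then \RAB{} is a randomized $(\rho+\varepsilon)$-consistent and $(\rho-\lambda\varepsilon)$-robust algorithm for integral vertex-weighted online bipartite matching with $K$ advisors, against an oblivious adversary.
\end{theorem}

\RAB{} evaluates expectations over its own randomness exactly, and we make no claim about its running time. For comparison, deleting unsuggested edges and applying the bounded-degree analysis of \textsc{Ranking} in \cite{Xu26} gives $\rho+\Omega(1/K^2)$ for unweighted graphs with integral advice.

The dependence on $K$ in Theorem~\ref{thm:frac} is optimal, even if robustness is given up entirely.

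\begin{theorem}\label{thm:ub}
For every $K\ge2$, there is a distribution on at most $K$ unweighted matching instances, all with the same positive optimum, on which every fractional or randomized online algorithm satisfies
\[
\E[\ALG]\le\Bigl(\rho+\frac{12}{\log_2K}\Bigr)\OPT .
\]
Consequently, no algorithm with $K$ advisors has consistency above $\rho+12/\log_2K$, even if all advice is integral and one advisor is optimal.
\end{theorem}

Theorems~\ref{thm:frac} and~\ref{thm:ub} also answer a question that does not mention advice. To hold fractional algorithms to an expected ratio of $\rho+\varepsilon$, an input distribution needs $\Theta(1/\varepsilon)$ bits of entropy, however large its graphs are.

\begin{corollary}\label{cor:entropy}
Let $H\ge1$. Suppose a fractional CDR instance with $\OPT>0$ is drawn from a known, finitely supported distribution with Shannon entropy at most $H$ bits. Then some online algorithm has $\E[\ALG/\OPT]\ge\rho+\Omega(1/H)$. For some such distribution on unweighted matching instances, every online algorithm has $\E[\ALG/\OPT]\le\rho+O(1/H)$.
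\end{corollary}

We have not optimized the constants. Our proof gives $c_1\approx6\cdot10^{-11}$, so it does not improve the numerical guarantees for small $K$.

\paragraph{Techniques.}
We use multiplicative weights, but we do not score an advisor by the value it earns. We score it by how nearly it keeps the $1-1/e$ analysis \emph{tight}. An advisor that leaves slack in this analysis needs no further attention. The algorithm moves a little toward the weighted average of the others. Its main tool is a curvature inequality (Lemma~\ref{lem:curv}): no fixed mixture of advisors can stay tight for long while the algorithm moves toward it. After $O(\log K)$ reweightings, every advisor has left slack. In the hardness construction, all offline vertices read one shared random string at their own pace, and each test that a vertex takes consumes at most two bits on average.

\subsection{Related work}

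\paragraph{Learning-augmented online matching.}
Besides \cite{MNS12,CJS25,LMP26}, a single suggested allocation is studied in \cite{SE23} for Display Ads and generalized assignment, and in \cite{JM22} for two-stage matching. We borrow two devices from this line of work. Following advice only when it is nearly as attractive as the best option goes back to \cite{MNS12}. Pushing along the advice and then filling greedily is the structure of \textsc{PushAndWaterfill} \cite{CJS25}.

\paragraph{Multiple advisors.}
Combining online algorithms is a classical topic for cost minimization \cite{ABM93,BB00}. Multiple predictions have been studied for rent-or-buy \cite{GP19}, covering \cite{AGKP22}, load balancing and scheduling \cite{DILMV22}, and metrical task systems \cite{ACEPS23}. Our weight update is the standard one \cite{LW94}. In the advice-complexity and max-of-$K$ models of matching \cite{DKR16,PB16}, an algorithm effectively keeps several solutions and is credited with the best. In our model it must commit to one.

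\paragraph{Online matching and allocation.}
The potential in Section~\ref{sec:frac} is due to Patton \cite{Pat25}. Section~\ref{sec:int} builds on the primal-dual analysis of \textsc{Ranking} \cite{DJK13} and its interpretation through prices \cite{EFFS21}. The ratio $1-(1-1/d)^d$ in Section~\ref{sec:ub} is familiar from hard instances with degree $d$ \cite{ACR17} or with $d$ stages \cite{FN25}. What is new there is that $O(d)$ random bits suffice, up to an exponentially small error.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} gives the model and the weighting scheme shared by both algorithms. Sections~\ref{sec:frac} and~\ref{sec:int} prove Theorems~\ref{thm:frac} and~\ref{thm:int}. Section~\ref{sec:ub} proves Theorem~\ref{thm:ub} and Corollary~\ref{cor:entropy}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\textbf{Online CDR allocation.}
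We use the model of \cite{Pat25}. Items $v=1,2,\dots$ arrive online, and their number is finite but unknown. Item $v$ has a finite set $E_v$ of options. These sets are disjoint, and $E$ is their union. A vector $x\in\R_+^E$ is \emph{feasible} if $\sum_{o\in E_v}x_o\le1$ for all $v$. When $v$ arrives, the algorithm learns the objective $f$ restricted to $E_1\cup\dots\cup E_v$ and irrevocably chooses $(x_o)_{o\in E_v}$.

The objective $f:\R_+^E\to\R_+$ is concave and non-decreasing, with $f(0)=0$. At every $x$ there is a finite vector $\nabla f(x)=(\partial_of(x))_{o\in E}$ such that the one-sided derivative of $f$ in each direction $y\ge0$ is $\ip{\nabla f(x)}{y}$. \emph{Diminishing returns} means that $\nabla f(x)\ge\nabla f(x')$ whenever $x\le x'$, coordinatewise. By \cite[Proposition 3.2]{Pat25},
\begin{equation}\label{eq:tangent}
f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}\qquad\text{for all }x,x'\ge0 .
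\end{equation}

\textbf{Matching and AdWords.}
In vertex-weighted matching, each offline vertex $u\in U$ has a weight $w_u>0$. The options of $v$ are its edges $(u,v)$ for $u\in N(v)$, and $f(x)=\sum_uw_u\min\{1,\sum_vx_{uv}\}$. Flow beyond a vertex's capacity can be discarded on arrival, so this is the usual fractional problem. AdWords is the analogous sum of budget-additive functions. Display Ads and generalized assignment with free disposal are also CDR problems \cite[Section 2.2]{Pat25}.

\textbf{Advice.}
There are $K$ feasible vectors $a^1,\dots,a^K$. Their coordinates in $E_v$ are revealed when $v$ arrives. The instance and the advice are fixed before the algorithm draws any randomness.

\textbf{Performance measures.}
Let $\ALG$ be the value of the algorithm, $\OPT$ the largest value of a feasible vector, and $\ADVICE:=\max_kf(a^k)$. We assume $\OPT>0$, since otherwise all guarantees are trivial.

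\begin{definition}[Robustness and consistency]
An algorithm is \emph{$r$-robust} if $\E[\ALG]\ge r\cdot\OPT$ on all inputs. It is \emph{$c$-consistent} if $\E[\ALG]\ge c\cdot\ADVICE$ on all inputs.
\end{definition}

\textbf{Weighting the advisors.}
Each of our algorithms has a rate $q\le1/400$ and uses the parameters
\begin{equation}\label{eq:params}
M:=\lceil8\ln(2K)\rceil,\qquad
\theta:=\frac{q}{2\cdot10^5\ln(2K)}\le\frac{q}{2\cdot10^4M}.
\end{equation}
It processes each arrival in several \emph{steps}. Step $i$ belongs to arrival $v(i)$ and has a \emph{length} $\ell_i>0$, known before the step is carried out. The \emph{clock} is $C_i:=\ell_1+\dots+\ell_i$, and $C$ is its final value.

Cut each interval $(2^h,2^{h+1}]$, $h\in\mathbb Z$, into $M$ equal subintervals, each open on the left. An \emph{epoch} is a maximal nonempty set of steps whose clock values lie in one subinterval. The epochs in one interval $(2^h,2^{h+1}]$ form a \emph{block}. We write $\ell(I):=\sum_{i\in I}\ell_i$.

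When an epoch $I$ ends, the algorithm declares some pairs $(i,o)$, with $i\in I$ and $o\in E_{v(i)}$, to be \emph{stable}. The rule for this depends on the algorithm. Advisor $k$ then receives the score
\[
z_I^k:=\frac1{\ell(I)}\sum_{i\in I}\ \sum_{o:\,(i,o)\text{ stable}}\ell_i\,a^k_o\ \in[0,1].
\]
During epoch $I$, the algorithm uses the distribution $p_I$ with $p_I^k\propto\prod_{I'}(1+z^k_{I'})$, where $I'$ ranges over the earlier epochs of the same block. Let
\[
\bar a^I:=\sum_kp_I^ka^k,\qquad \bar z_I:=\sum_kp_I^kz_I^k .
\]
This can be done online, because $\ell_i$ tells the algorithm whether step $i$ starts a new epoch.

\begin{lemma}\label{lem:mw}
Suppose $C>0$, every step has $\ell_i\le C/(8M)$, and every epoch has $\ell(I)\bar z_I\le C/(64M)$. Then every advisor $k$ satisfies $\sum_I\ell(I)(1-z_I^k)\ge C/16$.
\end{lemma}

\begin{proof}
Choose $h$ with $2^{h+1}\le C<2^{h+2}$. The clock crosses all $M$ subintervals of $(2^h,2^{h+1}]$, and each is longer than $C/(4M)$. This block therefore has $M$ epochs, each with $\ell(I)\ge C/(4M)-\max_i\ell_i\ge C/(8M)$. Hence $\bar z_I\le1/8$ in each of them.

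The total unnormalized weight starts at $K$ and is multiplied by $1+\bar z_I$ in epoch $I$. Since $2^z\le1+z$ on $[0,1]$, taking sums and products over this block gives
\[
2^{\sum_Iz_I^k}\le\prod_I(1+z_I^k)\le K\prod_I(1+\bar z_I)\le Ke^{M/8}\le e^{M/4}.
\]
Thus $\sum_Iz_I^k\le M/2$, and the block contributes at least $\frac{C}{8M}\cdot\frac M2$ to the claimed sum. All other terms are nonnegative.
\end{proof}

\section{Fractional allocation with many advisors}\label{sec:frac}

\textbf{Algorithm description.}
We use the potential of \cite{Pat25}, rescaled:
\[
\Phi(x):=\int_0^1e^{t-1}\,t\,f(x/t)\,dt,\qquad
\nabla\Phi(x):=\int_0^1e^{t-1}\,\nabla f(x/t)\,dt .
\]
For matching, if $u$ has load $X_u\le1$, then $\partial_{uv}\Phi(x)=w_u(1-e^{X_u-1})$. This is the priority used by \textsc{Balance}.

Set $q:=\lambda/400$, and let $M$ and $\theta$ be as in \eqref{eq:params}. Let $\mathbf 1_o$ be the unit vector of option $o$. If $f(\mathbf 1_o)=0$ for all $o\in E_v$, then all marginal values of $v$ vanish, and \RAP{} skips $v$. Otherwise it splits $v$ into
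\[
N_v:=\left\lceil\frac{2v^2}{q\theta}\cdot\frac{\sum_{o\in E_v}\partial_of(0)}{\max_{o\in E_v}f(\mathbf 1_o)}\right\rceil
\]
equal pieces and allocates one piece per step.

Let $x^{i-1}$ be the allocation before step $i$, and let $\beta_i:=\max_{o\in E_v}\partial_o\Phi(x^{i-1})$. If this maximum is zero, the remaining pieces of $v$ are discarded and do not count as steps. Otherwise the step has length $\ell_i:=\beta_i/N_v$. With $I$ denoting its epoch, the step has two phases.
\begin{description}
\item[Phase 1 (Push).] Add $q\,\bar a^I_o/N_v$ to $x_o$ for every $o\in E_v$ with $\partial_o\Phi(x^{i-1})\ge(1-\theta)\beta_i$.
\item[Phase 2 (Fill).] Give the rest of the piece to an option with $\partial_o\Phi(x^{i-1})=\beta_i$.
\end{description}
Let $x^I$ be the allocation at the end of epoch $I$. A pair $(i,o)$ with $i\in I$ is \emph{stable} if
\[
\partial_o\Phi(x^I)\ge(1-\theta)\beta_i .
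\]

For matching, and for AdWords with bids at most the budgets, we have $\partial_of(0)=f(\mathbf 1_o)$. In these cases \RAP{} uses $\mathrm{poly}(|E|,K,1/\lambda)$ arithmetic operations and evaluations of elementary functions.

\paragraph{Intuition behind the algorithm.}
Consider unweighted matching with about $n$ relevant offline vertices. The analysis of \textsc{Balance} is tight on an edge $(u,v)$ only if $u$ is a least loaded neighbor of $v$ and receives nothing afterwards. A stable pair satisfies this approximately until the end of its epoch. Pushing along stable pairs raises loads, which destroys their stability. So one epoch can hold only about $\theta n$ units of stable pushes. An epoch has length about $n/M$, so the mixture $\bar a^I$ is mostly unstable once $\theta\ll q/M$. Lemma~\ref{lem:mw} transfers this from the mixtures to every single advisor. The resulting gain has order $\theta$, while pushing costs only order $q\theta$.

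\subsection{Properties of the potential}

The map $\nabla\Phi$ is nonnegative and non-increasing. Integrating \eqref{eq:tangent} shows that \eqref{eq:tangent} also holds with $\Phi$ in place of $f$. For $t\in(0,1]$ we have $tf(x)\le tf(x/t)\le f(x)$ and $\nabla f(x/t)\le\nabla f(x)$. Therefore
\begin{equation}\label{eq:basic}
f(x)/e\le\Phi(x)\le\rho f(x),\qquad\nabla\Phi(x)\le\rho\,\nabla f(x).
\end{equation}

Fix $x\ge0$. For $t>0$ define
\[
F(t):=tf(x/t),\qquad\gamma(t):=f(x/t)-\ip{\nabla f(x/t)}{x/t}.
\]
Applying \eqref{eq:tangent} at the point $x/s$ gives
\begin{equation}\label{eq:persp}
tf(x'/t)\le F(s)+(t-s)\gamma(s)+\ip{\nabla f(x/s)}{x'-x}\qquad(s,t>0,\ x'\ge0).
\end{equation}
Taking $x'=0$ shows that $\gamma\ge0$. Taking $x'=x$ shows that $F$ is concave with supergradient $\gamma$. Hence $F$ is non-decreasing and $F(t)=F(0^+)+\int_0^t\gamma$, where $F(0^+)\ge0$.

Without its last term, the next lemma is the inequality behind the ratio $1-1/e$ in \cite{Pat25}.

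\begin{lemma}\label{lem:cert}
For all $x,a\ge0$ and $\kappa\in(0,1]$,
\[
f(x)-\rho f(a)\ \ge\ \Phi(x)-\ip{\nabla\Phi(x)}{a}+\frac\kappa e\bigl(f(x/\kappa)-f(a)\bigr)^+ .
\]
\end{lemma}

\begin{proof}
Let $g(t):=\gamma(t)+\ip{\nabla f(x/t)}{a}-f(a)$. Then $g(t)\ge0$ by \eqref{eq:tangent}, and also $g(t)\ge\gamma(t)-f(a)$. Integration by parts gives $\int_0^1e^{t-1}\gamma(t)\,dt=f(x)-F(0^+)/e-\Phi(x)$. Thus
\[
f(x)-\rho f(a)-\Phi(x)+\ip{\nabla\Phi(x)}{a}=\frac{F(0^+)}e+\int_0^1e^{t-1}g(t)\,dt .
\]
The right side is nonnegative. It is also at least $\frac1e\bigl(F(0^+)+\int_0^\kappa g\bigr)\ge\frac1e\bigl(F(\kappa)-\kappa f(a)\bigr)$.
\end{proof}

The following curvature inequality is the main new ingredient. It says that $\Phi$ cannot be nearly linear along a valuable part $y$ of the allocation, unless the last term of Lemma~\ref{lem:cert} is large.

\begin{lemma}\label{lem:curv}
For all $0\le y\le x$ and $\kappa\in(0,1]$,
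\[
\Phi(x)-\Phi(x-y)-\ip{\nabla\Phi(x)}{y}\ \ge\ \frac\kappa e\Bigl(\ip{\nabla f(x)}{y}-2\kappa f(x/\kappa)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\psi(t):=\ip{\nabla f(x/t)}{y}$, which is nonnegative and non-decreasing in $t$. The left side equals $\int_0^1e^{t-1}D(t)\,dt$, where
\[
D(t):=F(t)-tf\bigl((x-y)/t\bigr)-\psi(t).
\]
Apply \eqref{eq:persp} with $x'=x-y$. The choice $s=t$ gives $D(t)\ge0$, so the left side is at least $\frac1e\int_0^1D$. The choice $s=t+\kappa$ gives
\[
D(t)\ge\bigl[\psi(t+\kappa)-\psi(t)\bigr]-\bigl[F(t+\kappa)-F(t)-\kappa\gamma(t+\kappa)\bigr].
\]
Over $t\in(0,1)$, the first bracket integrates to
\[
\int_1^{1+\kappa}\psi-\int_0^\kappa\psi\ \ge\ \kappa\psi(1)-\kappa\psi(\kappa)\ \ge\ \kappa\psi(1)-\kappa F(\kappa).
\]
Here we used $\psi(\kappa)\le\ip{\nabla f(x/\kappa)}{x}=F(\kappa)-\kappa\gamma(\kappa)$. The second bracket integrates to
\[
\int_1^{1+\kappa}F-\int_0^\kappa F-\kappa\bigl(F(1+\kappa)-F(\kappa)\bigr)\ \le\ \kappa F(\kappa).
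\]
Hence $\int_0^1D\ge\kappa\bigl(\psi(1)-2F(\kappa)\bigr)$, as required.
\end{proof}

\subsection{Robustness analysis}

From now on $x$ is the final allocation of \RAP. We put $\varepsilon:=\theta/200$ and $\kappa:=2e\theta$. Then $\varepsilon$ has the form stated in Theorem~\ref{thm:frac}, and $2q\theta=\lambda\varepsilon$.

\begin{lemma}\label{lem:rob}
The following statements hold.
\begin{enumerate}
\item[(a)] $C-\lambda\varepsilon\,\OPT\le\Phi(x)\le C$, and $\ell_i\le q\theta\,\OPT$ for every step $i$.
\item[(b)] Every feasible $a$ has $\ip{\nabla\Phi(x)}{a}\le C$. Every advisor $k$ has
\[
\ip{\nabla\Phi(x)}{a^k}\le C-\theta\sum_I\ell(I)(1-z_I^k).
\]
\item[(c)] $\ALG\ge(\rho-\lambda\varepsilon)\OPT$ and $C\ge\OPT/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $f(\mathbf 1_o)\le\OPT$ and $\sum_v1/(2v^2)\le1$, the choice of $N_v$ gives
\begin{equation}\label{eq:small}
\sum_v\frac1{N_v}\sum_{o\in E_v}\partial_of(0)\le q\theta\,\OPT ,
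\end{equation}
where the sum is over the items not skipped. This implies the bound on $\ell_i$.

Let $\delta^i:=x^i-x^{i-1}$. At most a $q$-fraction of the piece is pushed, and only to options with $\partial_o\Phi(x^{i-1})\ge(1-\theta)\beta_i$. Thus $(1-q\theta)\ell_i\le\ip{\nabla\Phi(x^{i-1})}{\delta^i}\le\ell_i$. By \eqref{eq:tangent} for $\Phi$,
\[
\ip{\nabla\Phi(x^i)}{\delta^i}\le\Phi(x^i)-\Phi(x^{i-1})\le\ip{\nabla\Phi(x^{i-1})}{\delta^i}.
\]
Summing the upper bounds gives $\Phi(x)\le C$. For a step of item $v$, the two bounds differ by at most
\[
\frac1{N_v}\sum_{o\in E_v}\bigl(\partial_o\Phi(x^{i-1})-\partial_o\Phi(x^i)\bigr).
\]
These differences telescope over the steps of $v$, so their total is at most the left side of \eqref{eq:small}. Hence $\Phi(x)\ge(1-q\theta)C-q\theta\,\OPT$. Since $\Phi(x)\le\rho\,\OPT$, this implies $C\le\OPT$, and then $\Phi(x)\ge C-2q\theta\,\OPT$.

(b) If $v$ is skipped or has a discarded piece, then $\partial_o\Phi(x)=0$ for all $o\in E_v$. Therefore
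\[
\ip{\nabla\Phi(x)}{a}=\sum_i\frac1{N_{v(i)}}\sum_{o\in E_{v(i)}}a_o\,\partial_o\Phi(x).
\]
In the $i$-th term, $\partial_o\Phi(x)\le\beta_i$ always, and $\partial_o\Phi(x)\le(1-\theta)\beta_i$ if $(i,o)$ is not stable. So this term is at most $\ell_i-\theta\ell_i\bigl(1-\sum_{o:\,(i,o)\text{ stable}}a_o\bigr)$. Both claims follow by summing.

(c) Apply Lemma~\ref{lem:cert} to an optimal $a$ and use (a) and (b). This gives the first claim. Then \eqref{eq:basic} gives $C\ge\Phi(x)\ge\ALG/e\ge\OPT/5$.
\end{proof}

\subsection{Consistency analysis}

The stable part of an epoch has a bound that does not depend on the epoch's length.

\begin{lemma}\label{lem:stable}
Every epoch $I$ satisfies $q\,\ell(I)\bar z_I\le4\kappa f(x/\kappa)$.
\end{lemma}

\begin{proof}
If $(i,o)$ is stable, then $\partial_o\Phi(x^{i-1})\ge\partial_o\Phi(x^I)\ge(1-\theta)\beta_i$, so step $i$ pushes to $o$. Let $y^i$ be the vector of pushes made in step $i$ on stable pairs. Put
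\[
y:=\sum_{i\in I}y^i,\qquad m:=\sum_{i\in I}\beta_i\|y^i\|_1=q\,\ell(I)\bar z_I .
\]
Start from $x^I-y$ and add the vectors $y^i$ back in order. Just before $y^i$ is added, the current vector is at least $x^{i-1}$. So adding $y^i$ raises $\Phi$ by at most $\ip{\nabla\Phi(x^{i-1})}{y^i}\le\beta_i\|y^i\|_1$. Hence $\Phi(x^I)-\Phi(x^I-y)\le m$.

Stability gives $\ip{\nabla\Phi(x^I)}{y}\ge(1-\theta)m$. By \eqref{eq:basic}, $\ip{\nabla f(x^I)}{y}\ge(1-\theta)m/\rho\ge m$. Lemma~\ref{lem:curv} at $x^I$, together with $x^I\le x$, now yields
\[
\theta m\ \ge\ \frac\kappa e\bigl(m-2\kappa f(x/\kappa)\bigr)=2\theta\bigl(m-2\kappa f(x/\kappa)\bigr).
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Robustness is Lemma~\ref{lem:rob}(c). For consistency, fix an advisor $k$. Lemmas~\ref{lem:cert} and~\ref{lem:rob} give
\begin{equation}\label{eq:master}
\ALG-\rho f(a^k)\ \ge\ \theta\sum_I\ell(I)(1-z_I^k)+2\theta\bigl(f(x/\kappa)-\OPT\bigr)^+-\lambda\varepsilon\,\OPT .
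\end{equation}

\textbf{Case 1. $f(x/\kappa)\ge2\,\OPT$.} The second term of \eqref{eq:master} is at least $2\theta\,\OPT$.

\textbf{Case 2. $f(x/\kappa)<2\,\OPT$.} By Lemma~\ref{lem:stable}, $\OPT\le5C$, and \eqref{eq:params}, every epoch has
\[
\ell(I)\bar z_I\le\frac{16e\theta\,\OPT}{q}\le\frac{220\,\theta C}{q}\le\frac C{64M}.
\]
Also $\ell_i\le5q\theta C\le C/(8M)$. By Lemma~\ref{lem:mw}, the first term of \eqref{eq:master} is at least $\theta C/16\ge\theta\,\OPT/80$.

In both cases, $\ALG-\rho f(a^k)\ge(\theta/80-\varepsilon)\OPT\ge\varepsilon\,\OPT\ge\varepsilon f(a^k)$.
\end{proof}

\section{Integral matching with many advisors}\label{sec:int}

We now prove Theorem~\ref{thm:int}. The advice may still be fractional. By discarding overflow on arrival, we may assume that each $a^k$ is a fractional matching. Set $q:=\lambda/4000$, let $M$ and $\theta$ be as in \eqref{eq:params}, and put $\varepsilon:=\theta^2/500$. Then $\varepsilon$ has the form stated in Theorem~\ref{thm:int}, and $8q\theta^2=\lambda\varepsilon$.

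\paragraph{Algorithm description.}
As in vertex-weighted \textsc{Ranking}, each offline vertex $u$ draws an independent uniform $Y_u\in[0,1]$ and gets the \emph{priority} $P_u:=w_u(1-e^{Y_u-1})$. The density of $P_u$ at $s\in[0,\rho w_u]$ is $1/(w_u-s)$.

When $v$ arrives, let $B_v$ be the largest priority of an unmatched neighbor, or $0$ if there is none. Define
\[
\beta_v:=\E[B_v],\qquad
\mu_{uv}:=\E\bigl[P_u\cdot\I\{u\text{ is unmatched when $v$ arrives, and }(1+\theta)P_u\ge B_v\}\bigr].
\]
These expectations are unconditional. They range over all the randomness used before $v$ arrives. Call an edge $(u,v)$ \emph{eligible} if $\mu_{uv}\le8\theta\beta_v$. If $\beta_v=0$, then $v$ has no steps. Otherwise it has $8M$ steps, each of length $\beta_v/(8M)$.
\begin{description}
\item[Phase 1 (Boost).] In each step $i$ of $v$, with epoch $I$, toss an independent coin for each eligible edge $(u,v)$. It shows heads with probability $\pi_{iu}:=q\,\bar a^I_{uv}/(8M)$. After the last step, set $b_{uv}:=1+\theta$ if some coin of $(u,v)$ showed heads, and $b_{uv}:=1$ otherwise.
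\item[Phase 2 (Match).] Match $v$ to the unmatched neighbor that maximizes $b_{uv}P_u$. Let $\widehat B_v$ be this maximum, or $0$ if there is no such neighbor.
\end{description}
Ties have probability zero and are ignored. For ineligible edges we set $\pi_{iu}:=0$.

It remains to define stability. Let $B_v^{-u}$ and $\widehat B_v^{-u}$ be the values of $B_v$ and $\widehat B_v$ when $u$ is deleted and all other priorities and coin outcomes are kept. Define
\[
L_u:=\min\Bigl\{\rho w_u,\ \min_{v\in N(u)}\widehat B_v^{-u}/b_{uv}\Bigr\},\qquad
\alpha_u:=\E[\rho w_u-L_u],\qquad
\sigma_{uv}:=\E[\widehat B_v-L_u].
\]
The \emph{run truncated at epoch $I$} treats all coins of later steps as tails. It stops after matching the arrival that owns the last step of $I$. Let $\alpha^I_u$ and $\sigma^I_{uv}$ be the quantities above for this run. For $i\in I$ and $v=v(i)$, the pair $(i,(u,v))$ is \emph{stable} if
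\[
\sigma^I_{uv}\le\theta^2\beta_v .
\]

By induction on the steps, all lengths, epochs, scores and coin probabilities are deterministic functions of the input seen so far. In particular, all priorities and coins are mutually independent.

\subsection{Primal-dual analysis}

The priorities and coins give each online vertex a fixed preference order. We use two standard consequences.

First, at all times, every vertex that is unmatched in the run without $u$ is also unmatched in the full run. Indeed, suppose this holds before $v$ arrives. If the choice of $v$ in the full run is available in the run without $u$, then it is chosen there too. It follows that
\begin{equation}\label{eq:mono}
B_v^{-u}\le B_v,\qquad L_u\le\widehat B_v^{-u}\le\widehat B_v\qquad\text{for every edge }(u,v).
\end{equation}

Second, the two runs agree until $u$ is matched. Hence $u$ is matched exactly when $P_u>L_u$, and $L_u$ is independent of $P_u$. The density of $P_u$ then gives
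\begin{equation}\label{eq:alpha}
\E\bigl[(w_u-P_u)\,\I\{u\text{ is matched}\}\bigr]=\alpha_u .
\end{equation}
Both facts also hold in truncated runs.

\begin{lemma}\label{lem:intpd}
Let $a$ be a fractional matching, and let $A_u:=\sum_va_{uv}$. Then
\begin{equation}\label{eq:intmaster}
\E[\ALG]-\rho f(a)\ \ge\ \sum_u(1-A_u)\alpha_u+\sum_v\Bigl[\Bigl(1-\sum_ua_{uv}\Bigr)\beta_v+\sum_ua_{uv}\sigma_{uv}\Bigr]-\lambda\varepsilon\,\OPT .
\end{equation}
Moreover, \RAB{} is $(\rho-\lambda\varepsilon)$-robust and $C\ge\OPT/5$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the expected total priority of the matched offline vertices. If $v$ is matched to $u$, then $P_u\le B_v\le\widehat B_v\le(1+\theta)P_u$. Since $C=\sum_v\beta_v$ and $P_u\le\rho w_u$,
\[
\Pi\le C\le(1+\theta)\Pi\le(1+\theta)\rho\,\OPT\le\OPT .
\]
The value $\widehat B_v$ exceeds the priority of $v$'s partner $u$ only if $b_{uv}=1+\theta$. In that case the excess is $\theta P_u$, and the event defining $\mu_{uv}$ occurs. The coins of $v$ are independent of this event and of $P_u$. By eligibility,
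\[
\sum_v\E[\widehat B_v]-\Pi\ \le\ \theta\sum_i\sum_u\pi_{iu}\,\mu_{u,v(i)}\ \le\ 8q\theta^2C\ \le\ \lambda\varepsilon\,\OPT .
\]
With \eqref{eq:alpha}, this gives
\[
\E[\ALG]=\sum_u\alpha_u+\Pi\ \ge\ \sum_u\alpha_u+\sum_v\E[\widehat B_v]-\lambda\varepsilon\,\OPT .
\]
Every edge satisfies $\rho w_u=\alpha_u+\E[\widehat B_v]-\sigma_{uv}$. Multiply this by $a_{uv}$, sum over the edges, and subtract the result from the last display. Since $\E[\widehat B_v]\ge\beta_v$, we obtain \eqref{eq:intmaster}.

Both sums in \eqref{eq:intmaster} are nonnegative by \eqref{eq:mono}, which proves robustness. Finally, $u$ is matched when $P_u$ exceeds an independent threshold. So the mean of $P_u$ given that $u$ is matched is at least $\E[P_u]=w_u/e$. Hence $C\ge\Pi\ge\E[\ALG]/e\ge\OPT/5$.
\end{proof}

\subsection{Consistency analysis}

\begin{lemma}\label{lem:trunc}
Let $I$ be an epoch, $i\in I$, $v=v(i)$, and $u\in N(v)$.
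\begin{enumerate}
\item[(a)] $\sigma_{uv}\ge\sigma_{uv}^I/2$ and $\alpha_u\ge\alpha_u^I/2$.
\item[(b)] If $(i,(u,v))$ is stable, then $(u,v)$ is eligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the last arrival of the truncated run. Its coins in steps after $I$ are all tails with probability at least $1-q\ge1/2$, independently of the truncated run. On this event the real and truncated runs agree through that arrival, both with and without $u$. So $\widehat B_v$ is the same in both, and $L_u$ is no larger in the real run. Off this event, $\widehat B_v-L_u$ and $\rho w_u-L_u$ are still nonnegative.

(b) We work in the truncated run. Let $B:=B_v^{-u}$. It is independent of $P_u$, and $\E[B]\le\beta_v$. The event defining $\mu_{uv}$ implies $P_u\ge B/(1+\theta)$. The interval $[B/(1+\theta),(1+2\theta)B]$ has length at most $3\theta B$, and $s/(w_u-s)\le e-1<2$ for $s\in[0,\rho w_u]$. So priorities in this interval contribute at most $6\theta\beta_v$ to $\mu_{uv}$. If the edge is ineligible, then
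\[
\E\bigl[P_u\cdot\I\{u\text{ is unmatched when $v$ arrives, and }P_u>(1+2\theta)B\}\bigr]>2\theta\beta_v .
\]
On the event in this display, $\widehat B_v-L_u\ge P_u-(1+\theta)B\ge\theta P_u/2$. Thus $\sigma^I_{uv}>\theta^2\beta_v$, and the pair is not stable.
\end{proof}

The next lemma plays the role of Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:intstable}
For every epoch $I$ and every fractional matching $a$, with $A_u=\sum_va_{uv}$,
\[
q\,\ell(I)\bar z_I\ \le\ 5\theta\,\OPT+\frac4\theta\sum_u(1-A_u)\alpha_u .
\]
\end{lemma}

\begin{proof}
Fix $u$. Let $S$ be the set of steps $i\in I$ for which $(i,(u,v(i)))$ is stable. Write $\pi_i:=\pi_{iu}$ and $\beta_i:=\beta_{v(i)}$, and put
\[
Q:=\sum_{i\in S}\pi_i,\qquad m_u:=\sum_{i\in S}\pi_i\beta_i .
\]
Since $\bar a^I$ is a fractional matching, $Q\le q$. By Lemma~\ref{lem:trunc}(b), $\sum_um_u=q\,\ell(I)\bar z_I$. We will show that
\begin{equation}\label{eq:two}
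m_u\le5\theta w_u\qquad\text{and}\qquad m_u\le4\alpha_u/\theta .
\end{equation}
Weighting these bounds by $A_u$ and $1-A_u$ and summing over $u$ proves the lemma.

Assume $m_u>0$, and work in the run truncated at $I$. Let $H_i:=\widehat B_{v(i)}^{-u}$. These variables are jointly independent of the coins of $u$. For $i\in S$, stability and \eqref{eq:mono} give
\begin{equation}\label{eq:H}
\E[H_i-L_u]\le\theta^2\beta_i,\qquad \E[H_i]\ge\E[L_u]\ge(1-\theta^2)\beta_i .
\end{equation}

\emph{The first bound.} Condition on $(H_i)_{i\in S}$, and let $R_i:=\sum_{j\in S}\pi_j\,\I\{H_j\le H_i\}\le1$. With probability at least $1-e^{-R_i}\ge R_i/2$, the coin of $u$ shows heads in some step $j\in S$ with $H_j\le H_i$. Then $L_u\le H_i/(1+\theta)$. Otherwise we still have $L_u\le H_i$. Hence
\[
\E[H_i-L_u]\ge\frac{\theta}{2(1+\theta)}\,\E[H_iR_i].
\]
Symmetrizing in $i$ and $j$ gives
\[
\sum_{i\in S}\pi_iH_iR_i\ \ge\ \frac12\sum_{i,j\in S}\pi_i\pi_j\max\{H_i,H_j\}\ \ge\ \frac Q2\sum_{i\in S}\pi_iH_i .
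\]
Combining the last two displays with \eqref{eq:H} yields $\theta^2m_u\ge\theta(1-\theta)Qm_u/4$. Thus $Q\le5\theta$. Since $L_u\le\rho w_u$, \eqref{eq:H} also gives $\beta_i\le w_u$. Therefore $m_u\le5\theta w_u$.

\emph{The second bound.} For $i\in S$, consider the event that $i$ is the first step of $S$ in which the coin of $u$ shows heads. These events are disjoint and independent of the $H_j$. The $i$-th has probability at least $(1-q)\pi_i$, and on it $L_u\le H_i/(1+\theta)$. By $\rho w_u\ge\E[L_u]$ and \eqref{eq:H},
\[
\rho w_u-\frac{\E[H_i]}{1+\theta}\ \ge\ \frac{\theta\,\E[H_i]}{1+\theta}-\E[H_i-L_u]\ \ge\ \theta(1-2\theta)\beta_i .
\]
Hence $\alpha_u^I\ge(1-q)\theta(1-2\theta)m_u\ge\theta m_u/2$. Lemma~\ref{lem:trunc}(a) now gives the second bound in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Robustness was shown in Lemma~\ref{lem:intpd}. Fix an advisor $k$ and apply \eqref{eq:intmaster} with $a=a^k$.

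\textbf{Case 1. $\sum_u(1-A_u)\alpha_u\ge\theta^2\OPT$.} The first sum in \eqref{eq:intmaster} is at least $\theta^2\OPT$.

\textbf{Case 2. $\sum_u(1-A_u)\alpha_u<\theta^2\OPT$.} By Lemma~\ref{lem:intstable} and \eqref{eq:params}, every epoch has
\[
\ell(I)\bar z_I\le\frac{9\theta\,\OPT}q\le\frac{45\,\theta C}q\le\frac C{64M}.
\]
Every step has length $\beta_v/(8M)\le C/(8M)$, so Lemma~\ref{lem:mw} applies. By Lemma~\ref{lem:trunc}(a), a pair $(i,(u,v))$ that is not stable has $\sigma_{uv}\ge\theta^2\beta_v/2$. So, for each step $i$ of $v$, the bracket of $v$ in \eqref{eq:intmaster} is at least
\[
\frac{\theta^2\beta_v}2\Bigl(1-\sum_{u:\,(i,(u,v))\text{ stable}}a^k_{uv}\Bigr).
\]
Average this over the steps of $v$ and sum over $v$. The second sum in \eqref{eq:intmaster} is then at least
\[
\frac{\theta^2}2\sum_I\ell(I)(1-z_I^k)\ge\frac{\theta^2C}{32}\ge\frac{\theta^2\OPT}{160}.
\]

In both cases, $\E[\ALG]-\rho f(a^k)\ge(\theta^2/160-\varepsilon)\OPT\ge\varepsilon f(a^k)$.
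\end{proof}

\section{Upper bound on consistency}\label{sec:ub}

The usual hard instances proceed in stages. In each stage, one vertex out of every group of $d$ secretly loses all its future edges. Making this choice afresh in each of $d$ stages costs $d\log_2d$ random bits. We save the logarithmic factor by letting a vertex move on as soon as one bit shows that it was not chosen.

\subsection{Description of the adversary}

Let $d=2^h$ with $h\ge1$, and let $T:=4d$. The offline vertices are the $n=d^d$ tuples $u=(u_1,\dots,u_d)$ of $h$-bit strings. Let $J=(J_1,J_2,\dots)$ be a sequence of independent fair bits.

Each vertex $u$ takes up to $d$ \emph{tests}, and its first test starts in round $1$. If test $i$ starts in round $t$, the bits of $u_i$ are compared one at a time with $J_t,J_{t+1},\dots$.
\begin{itemize}
\item If all $h$ bits agree, then $u$ \emph{passes} and takes no more tests.
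\item If the first disagreement is at $J_{t'}$, the test fails. If $i<d$, test $i+1$ starts in round $t'+1$.
\end{itemize}
Whether test $i$ of $u$ starts in round $t$ depends only on $u_1,\dots,u_{i-1}$ and $J_1,\dots,J_{t-1}$.

An \emph{$i$-line} is a set of $d$ vertices that agree outside coordinate $i$. Either no vertex of an $i$-line takes test $i$, or all of them start it in the same round. In the second case exactly one of them passes it.

The instance $G_J$ has two phases.
\begin{description}
\item[Testing phase.] For $t=1,\dots,T$, go through all indices $i$ and all $i$-lines in a fixed order. If the line starts test $i$ in round $t$, an online vertex arrives whose neighborhood is that line. Its \emph{partner} is the vertex of the line that passes the test.
\item[Final phase.] For each offline vertex that is not a partner, in a fixed order, an online vertex arrives that is adjacent only to it.
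\end{description}
A vertex passes at most one test, so $G_J$ has a perfect matching and $\OPT=n$. The instance depends only on the first $T+h-1\le5d$ bits of $J$. Thus there are at most $2^{5d}$ instances.

\subsection{Analysis of the instance}

\begin{lemma}\label{lem:hard}
On the random instance $G_J$, every fractional or randomized online algorithm satisfies
\[
\E[\ALG]\le n\bigl(1-(1-1/d)^d+e^{-d/2}\bigr).
\]
\end{lemma}

\begin{proof}
We may fix the randomness of the algorithm. Put $s:=1-1/d$. Let $W$ be the set of vertices that pass some test, counting also tests that start after round $T$. Let $Z$ be the set of vertices that start some test after round $T$.

Exactly a $1/d$ fraction of the vertices that take test $i$ pass it. So $ns^{i-1}$ vertices take test $i$, and $|U\setminus W|=ns^d$. Every vertex of $W\setminus Z$ is a partner and has no edge in the final phase. Hence
\begin{equation}\label{eq:count}
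\ALG\le ns^d+|Z|+\sum_{v\text{ in the testing phase}}\ \sum_{u\in N(v)}x_{uv}\,\I\{u\in W\}.
\end{equation}

Suppose $v$ arrives in round $t$ for an $i$-line. Its arrival and its allocation are determined by $J_1,\dots,J_{t-1}$. Condition on these bits. Each remaining test of a neighbor $u$ reads bits that $u$ has not yet read, and is passed with probability $1/d$. So $u\in W$ with conditional probability $1-s^{d-i+1}$. At most $ns^{i-1}/d$ online vertices arrive for $i$-lines. The double sum in \eqref{eq:count} therefore has expectation at most
\[
\sum_{i=1}^d\frac nd\,s^{i-1}\bigl(1-s^{d-i+1}\bigr)=n(1-2s^d).
\]

Finally, fix $u$. Each of its comparisons is a disagreement with probability $1/2$, independently of the earlier ones. If $u\in Z$, then $u$ makes more than $T$ comparisons, and fewer than $d$ of the first $T$ are disagreements. By Hoeffding's inequality,
\[
\Pr[u\in Z]\le\Pr[\mathrm{Bin}(4d,1/2)\le d]\le e^{-d/2}.
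\]
Taking expectations in \eqref{eq:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For $K<2^{10}$ the claimed ratio exceeds $1$, and a single edge suffices. Otherwise let $d$ be the largest power of two with $5d\le\log_2K$. Then $d\ge2$ and $d>(\log_2K)/10$. We have $(1-1/d)^d\ge(1-1/d)/e$ and $e^{-d/2}\le2/(ed)$. So Lemma~\ref{lem:hard} bounds the ratio by $\rho+3/(ed)\le\rho+12/\log_2K$.

For the second claim, create one advisor for each instance in the support, and repeat advisors if there are fewer than $K$. Each advisor follows a fixed perfect matching of its own instance while the arrivals so far form a prefix of that instance. Afterwards it suggests nothing. All advice is integral and feasible, and $\ADVICE=\OPT$. The advice is a function of the arrivals so far, so an algorithm without advice can simulate it. The first claim therefore applies.
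\end{proof}

\subsection{Proof of Corollary~\ref{cor:entropy}}

Call an instance \emph{likely} if its probability is at least $2^{-2H}$. There are $K\le2^{2H}$ likely instances. By Markov's inequality applied to $\log_2(1/\text{probability})$, their total probability is at least $1/2$.

Create one advisor for each likely instance as above, using an optimal allocation of that instance, and run \RAP{} with $\lambda=1/2$. Its ratio is at least $\rho+\varepsilon$ on likely instances and at least $\rho-\varepsilon/2$ on the others, where $\varepsilon=\Omega(1/H)$. The expected ratio is thus at least $\rho+\varepsilon/4$.

For the upper bound, use Theorem~\ref{thm:ub} with $K=2^{\lfloor H\rfloor}$. A distribution on at most $K$ instances has entropy at most $H$. \qed

\section{Conclusion and Open Problems}\label{sec:conclusion}

We showed that the optimal consistency with $K$ advisors is $1-1/e+\Theta(1/\log K)$, both for fractional matching and for the class of all CDR allocation problems. An advantage of this order can be obtained while losing only a small fraction of it in robustness.

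For integral matching, our bounds leave the advantage between $\Omega(1/\log^2K)$ and $O(1/\log K)$. It would be interesting to close this gap and to find a polynomial-time algorithm. In the fractional case, our two constants are far apart. Determining the leading constant would show how much can be gained for moderate $K$. Finally, we do not know the smallest loss of robustness that is compatible with an advantage of order $1/\log K$.

\end{document}
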